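\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RP}{\textsc{Routing Plan}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{Path Planning Past a Fixed Number of Reloading Traps:\\
An Approximation Scheme and \NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of identical agents has to cross a graph in which some vertices hold
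traps. A trap eliminates the agent that triggers it and is then harmless for a
known reload time. Kaczmarczyk, Schierreich, Tanujaya, and Xu showed that the
maximum number of survivors is \NP-hard to approximate within any constant
factor. Their instances contain unboundedly many traps. We determine what happens
when the number~$\tau$ of traps is fixed and the graph is arbitrary. Provided that
the fleet may pause, the best possible survival rate is attained, up to a
factor~$1-\eps$, by a convoy whose size depends only on~$\tau$ and~$\eps$, and not
on the graph or the reload times. This yields a polynomial-time approximation
scheme for every fixed~$\tau$. For fleets above a threshold depending only
on~$\tau$ and~$\eps$, the exponent of its running time is an absolute constant. In
contrast, exact planning is \NP-hard for one fixed, though large, set of traps
with fixed reload times, even if the trap-free part of the graph consists of
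$26$~paths.
\end{abstract}

\section{Introduction}

A relief agency has to move its trucks across a large road network on which an
armed group keeps a few checkpoints. A checkpoint that seizes a truck is busy for
a while, and other trucks can slip through in the meantime. The agency could
prepare one grand operation, in which hundreds of trucks gather at staging points
all over the map and set off on a precise timetable. It could also work out a
maneuver for a small convoy and repeat it. How much does it lose by taking the
second option, and can it compute the first?

\citet{KSTX26} recently formalized such scenarios as the \RP{} problem. Identical
assets travel from a start to a target in a graph whose other vertices hold one
asset at a time. Some vertices carry traps, each of which eliminates an asset and
then has to reload. The aim is to maximize the number of arrivals. They prove
that the problem is \NP-hard, even to approximate within a constant factor, and
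they propose algorithms for stars and path-like graphs. They set out to locate the
border of tractability, and they ask for approximation algorithms in special
cases.

The most direct measure of how hostile an environment is, the number~$\tau$ of
traps, is not covered by these results. One of their reductions bounds the number
of traps that a single asset crosses, but all of them need unboundedly many traps
in total. Their algorithms, in turn, restrict the shape of the entire graph. To
our knowledge, no algorithmic guarantee is known for general graphs, and no
hardness result for bounded~$\tau$.

Bounding~$\tau$ does not make the problem finite. Each trap may fire any number of
times, and the territory between the traps can store and delay any number of
assets. We show that this territory is rich enough to hold an arbitrary
\NP-hard instance, but that a planner who gives up a small fraction of the
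survivors can ignore nearly all of it.

\paragraph{Our Contribution.}
We prove three theorems. The first two hold for all graphs and all reload times,
and they use rounds in which the whole fleet waits (see Remark~\ref{rem:model}).

First, \emph{small convoys are near-optimal} (Theorem~\ref{thm:convoy}). If some
fleet, however large, achieves a certain survival rate, then a fleet of at
most~$M(\tau,\eps)$ assets achieves $1-\eps$ times that rate. Its plan can be found
in time~$f(\tau,\eps)\cdot|\mathcal I|^{O(1)}$, where~$|\mathcal I|$ is the input
size.

Second, for every fixed~$\tau$, the number of survivors admits a
\emph{polynomial-time approximation scheme} (Theorem~\ref{thm:ptas}). It runs in
time~$f(\tau,\eps)\cdot|\mathcal I|^{O(1)}$ once the fleet exceeds a threshold
depending only on~$\tau$ and~$\eps$. Smaller fleets are handled exactly, in
time~$|\mathcal I|^{f(\tau,\eps)}$.

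Third, \emph{exact planning is \NP-hard for a constant number of traps}
(Theorem~\ref{thm:hard}). The traps, their reload times, and the edges among them
are the same in all of our instances, and the graphs have bounded pathwidth. So,
unless $\textsf{P}=\NP$, the scheme cannot be made exact, or fully polynomial, for
every fixed~$\tau$.

These results classify the problem and are not meant as practical algorithms. The
functions~$M$ and~$f$ are computable but grow very fast, and the constant in the
third result is large. Statements marked with~$(\star)$ are proved in
Appendix~\ref{app}.

\section{Related Work}

\paragraph{Reloading Traps and Sensors.}
The model is due to \citet{KSTX26}. We reuse their destruction gadget, a path of
traps with decreasing reload times, but none of their theorems. Recharging sensors
along a single channel appear in the escape sensing games of \citet{BHXT24}. One
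of their hardness proofs uses a tight recharging budget to force the same choice
in every period. Our wheels in Section~\ref{sec:hard} rest on a similar counting
argument, but they store the choice in traveling assets instead of in a growing
set of sensors.

\paragraph{Multi-Agent Path Finding.}
Without traps, routing identical agents within a deadline is a flow problem in a
time-expanded graph \citep{YL12}, although other objectives can be \NP-hard
\citep{Ma26}. For labeled agents, parameterized complexity is an active topic
\citep{FKKMOV24,BEFG26}. No agent is ever lost in these models. We use one fact
about token reconfiguration: in a connected graph, identical tokens can be moved
from any set of vertices to any other set of the same size, by a sequence of moves
that can be found in polynomial time \citep{CDP08}.

\paragraph{Networks with Few Terminals.}
For static flows, a network with few terminals can be replaced by an equivalent
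one of bounded size \citep{HKNR98}. Theorem~\ref{thm:convoy} rests on an
approximate replacement in this spirit. The hardness proof shows that, under exact
timing, a single path with a few access points can store an arbitrary bit string.

\paragraph{Counters and Fixed Local Rules.}
Our bounded model is a finite automaton with counters. We analyze it by cycle
decompositions and small solutions of linear systems, which are standard tools for
vector addition systems \citep{Rac78}. Hardness under one fixed set of local rules
is known, for instance, for tilings \citep{GI09}. Storing bits as circulating
signals is the classical idea of a delay-line memory.

\section{The Model}

A \emph{network} consists of an undirected graph~$G=(V,E)$ on~$n$ vertices, a
start~$s$, a target~$t\neq s$, a set~$R\subseteq V\setminus\{s,t\}$ of~$\tau$
\emph{traps}, and positive integer \emph{reload times}~$c(r)$, $r\in R$, which may
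be given in binary. The vertices outside~$R\cup\{s,t\}$ are \emph{safe}. The
connected components that they induce are the \emph{zones}. We
write~$[x]=\{1,\dots,x\}$.

In round~$0$, there are~$m$ identical \emph{assets} on~$s$. In each further round,
all assets simultaneously either stay or move along an edge. No vertex other
than~$s$ and~$t$ may hold two assets in one round, no asset returns to~$s$, and no
asset leaves~$t$. All traps are initially \emph{active}. If an asset stands on an
active trap~$r$ in round~$j$, then~$r$ \emph{fires}: the asset is gone from
round~$j+1$ on, and~$r$ is \emph{inactive} in rounds~$j+1,\dots,j+c(r)$ and active
again afterwards. We call the rounds~$j,\dots,j+c(r)$ the \emph{window} of this
firing. A \emph{plan} prescribes the moves for finitely many rounds, and its
\emph{survivors} are the assets that reach~$t$.

\medskip
\noindent\begin{tabularx}{\linewidth}{lX}
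\toprule
\multicolumn{2}{c}{\RP}\\\midrule
\emph{Input:} & A network, a number~$m$ of assets, and a goal~$k$.\\
\emph{Question:} & Does some plan have at least~$k$ survivors?\\
\bottomrule
\end{tabularx}
\medskip

For a fixed network, let~$\OPT(m)$ be the maximum number of survivors out of~$m$
assets. The \emph{survival rate} of the network is
$\sigma=\sup_{m\ge1}\OPT(m)/m$.

\begin{example}
On the path~$s,r,t$ with one trap of reload time~$c$, we have
$\OPT(m)=m-\lceil m/(c+1)\rceil$ and $\sigma=c/(c+1)$. Attaining~$\sigma$ takes
$c+1$ assets, a number that is not bounded in terms of~$\tau$. A convoy of
$\min\{c+1,\lceil1/\eps\rceil\}$ assets attains~$(1-\eps)\sigma$.
\end{example}

\begin{remark}\label{rem:model}
As in the description and the examples of \citet{KSTX26}, only a firing starts a
reload period, and passing an inactive trap does not prolong it. Their formal
definition further asks that some asset moves in every round and that every asset
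eventually arrives or is eliminated. We impose neither condition. The second does
not affect~$\OPT(m)$ when~$t$ is reachable from~$s$. The first does matter to us:
our algorithms let the whole fleet wait while traps reload, and they write such
pauses in binary. The hardness result holds with or without these conditions.
\end{remark}

\begin{observation}\label{obs:repeat}
If~$k'$ out of~$m'$ assets can survive, then $\OPT(m)\ge\lfloor m/m'\rfloor k'$
for every~$m$.
\end{observation}
\begin{proof}
An asset that neither fires a trap nor survives can stay on~$s$ without affecting
the others. So we may assume that the plan leaves all safe vertices and traps
empty. We repeat it, waiting each time until all traps are active.
\end{proof}

\section{The Existence of Small Convoys}\label{sec:convoy}

Throughout, $\eps\in(0,1)$ is rational.

\begin{theorem}\label{thm:convoy}
There are computable functions~$M$ and~$f$ with the following property. For every
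network with~$\tau$ traps and every~$\eps$, there is a plan for some
number~$m'\in[M(\tau,\eps)]$ of assets with at least~$(1-\eps)\sigma m'$ survivors.
It can be computed in time~$f(\tau,\eps)\cdot|\mathcal I|^{O(1)}$.
\end{theorem}

We split the network into a bounded core and a bounded number of depots, each of
which has ample parking space next to the core. We then pretend that depots accept
and release assets instantly. Every plan can be mimicked in this finite model, the
finite model has short near-optimal solutions, and the parking space suffices to
carry out short solutions in the real network.

If some $s$-$t$ path avoids all traps, then all assets can survive and the theorem
is trivial. Otherwise, a zone that is adjacent to no trap is useless, and we delete
it. So we assume that every zone is adjacent to a trap.

\paragraph{Core and Depots.}
We start with a statement about arbitrary graphs. Any few vertices can be enclosed
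in a bounded set whose boundary vertices have large private territories outside.

\begin{lemma}[$\star$]\label{lem:docks}
For every computable nondecreasing~$F\colon\N\to\N$ there is a computable
nondecreasing~$b$ such that the following holds. Given a graph~$\Gamma$, an
integer~$p\ge1$, and a set~$\Pi$ of at most~$p$ vertices, we can find a number~$z$
with~$p\le z\le b(p)$ and sets~$X\subseteq Y\subseteq V(\Gamma)$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item $\Pi\subseteq Y$ and $|Y|\le z-p$;
\item every vertex of~$Y$ with a neighbor outside~$Y$ lies in~$X$;
\item there are pairwise disjoint sets~$W_x\subseteq V(\Gamma)\setminus Y$,
$x\in X$, of size~$F(z)$ such that each~$W_x\cup\{x\}$ is connected.
\end{enumerate}
The running time, including that for finding the sets~$W_x$, is a computable
function of~$p$ times a polynomial in the size of~$\Gamma$.
\end{lemma}

\begin{definition}
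An \emph{$F$-decomposition of order~$z$} of a network consists of a
\emph{core}~$C$ with $R\subseteq C\subseteq V\setminus\{s,t\}$ and~$|C|\le z$, and a
partition of the safe vertices outside~$C$ into at most~$z$ \emph{depots}, such
that:
\begin{enumerate}[nosep]
\item Every trap~$r$ is \emph{short}, meaning~$c(r)\le z$, or else \emph{long}, in
which case~$c(r)\ge F(z)$.
\item Every depot is either \emph{wide}, meaning that it is a union of at
least~$F(z)$ zones with the same neighborhood in~$R\cup\{s,t\}$, or \emph{deep},
meaning that it equals~$U\setminus C$ for a single zone~$U$.
\item For every deep depot~$D$ and every~$v\in C$ adjacent to~$D$, there is a
\emph{dock}~$W\subseteq D$ of size~$F(z)$ such that~$W\cup\{v\}$ is connected. All
docks are pairwise disjoint.
\end{enumerate}
\end{definition}

Every deep depot has a dock, since its zone is connected and adjacent to a trap.

\begin{lemma}\label{lem:decomp}
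For every computable nondecreasing~$F$, every network has an $F$-decomposition
whose order is bounded by a computable function of~$\tau$. It can be found in time
bounded by a computable function of~$\tau$ times~$|\mathcal I|^{O(1)}$.
\end{lemma}
\begin{proof}
Group the zones into at most~$2^{\tau+2}$ classes according to their neighborhoods.
Take~$b$ from Lemma~\ref{lem:docks}, and put
\[
p(y)=(\tau+1)2^{\tau+2}y,\qquad y_0=1,\qquad y_{i+1}=y_i+F(b(p(y_i))).
\]
The reload times and the numbers of zones in the classes form a list of at most
$\tau+2^{\tau+2}$ numbers. So, for some~$i\le\tau+2^{\tau+2}$, none of them lies
in~$(y_i,y_{i+1}]$. Every class with more than~$y_i$ zones becomes a wide depot.

For every remaining zone~$U$, take~$G[U]$ together with a private copy of each
adjacent trap, joined to the same vertices of~$U$ as the original. Let~$\Gamma$ be
the disjoint union of these graphs and~$\Pi$ the set of copies. Apply
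Lemma~\ref{lem:docks} with~$p=p(y_i)$. Let~$C=R\cup(Y\setminus\Pi)$, and let the
nonempty sets~$U\setminus C$ be the deep depots.

We have~$|C|\le\tau+z-p\le z$, and there are at most~$2^{\tau+2}y_i\le z$ depots.
Properties~1 and~2 hold because~$y_i\le z$ and~$y_{i+1}\ge F(z)$. If~$v\in C$ is
adjacent to~$U\setminus C$, then~$v$, or its copy for~$U$, is a vertex~$x\in X$,
and~$W_x$ is the required dock.
\end{proof}

\paragraph{A Finite Model.}
Fix an $F$-decomposition of order~$z$. A \emph{state} records the occupied core
vertices, the number of remaining inactive rounds of each short trap, and whether
each long trap has fired. There are at most~$q=(2z+2)^z$ states. In the
\emph{initial} state, the core is empty and all traps are active. There are three
kinds of \emph{steps}.
\begin{itemize}
\item In a \emph{move}, each asset in the core stays, goes to an adjacent core
vertex, is \emph{delivered} to an adjacent depot or (if adjacent) to~$t$, or is
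\emph{discarded}. At the same time, new assets may be \emph{drawn} from~$s$ or from
a depot onto adjacent core vertices. No core vertex may end up with two assets.
Traps then behave as usual, except that a long trap that has fired stays inactive.
\item A \emph{transfer} draws one asset from~$s$ and delivers it to a depot
adjacent to~$s$, or draws one asset from a depot adjacent to~$t$ and delivers it
to~$t$. The state does not change.
\item A \emph{reset} discards all assets in the core and leads to the initial
state.
\end{itemize}
Each step draws at most~$z$ assets and delivers at most~$z$ assets. Steps do not
check whether a depot has an asset to give.

The \emph{cost} of a sequence of steps is the number of draws from~$s$, and its
\emph{gain} is the number of deliveries to~$t$. Its \emph{balance} at a depot is
the number of deliveries to that depot minus the number of draws from it. A
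\emph{tour} is a sequence of steps that starts in the initial state and ends with a
reset; it may contain further resets. A \emph{campaign} is a sequence of tours in
which no tour draws more from a depot than the total balance of the earlier tours
at that depot. Campaigns have nonnegative balances, and a concatenation of
campaigns is a campaign.

\begin{lemma}\label{lem:short}
There is a computable function~$L(z,\eps)$, nondecreasing in~$z$ and independent
of~$F$, with the following property. If some plan for~$m$ assets has~$k\ge1$
survivors, then some campaign with at most~$L(z,\eps)$ steps has gain~$k'\ge1$ and
cost at most~$(1+\eps)k'm/k$.
\end{lemma}
\begin{proof}
We translate each round of the plan into transfers and one move, ignoring what
happens inside depots. An asset that is eliminated by the second or a later firing
of a long trap is kept, and discarded in the next move or reset. We add a reset at
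the end. This gives a tour~$\omega_0$ with cost at most~$m$, gain~$k$, and
nonnegative balances. Each of its draws from a depot is preceded by a delivery to
that depot in an earlier step. From now on, we use only resets and steps that occur
in~$\omega_0$.

\emph{Supplying a depot.} Let~$D_1,D_2,\dots$ be the depots to which~$\omega_0$
delivers, ordered by their first deliveries. Take the prefix of~$\omega_0$ that ends
with the first delivery to~$D_i$, delete closed subwalks before its last step, and
append a reset. This tour has at most~$q+1$ steps and at most~$qz$ draws, all
from~$s,D_1,\dots,D_{i-1}$. We obtain a \emph{supply campaign} for~$D_i$ by placing
before it, recursively, one supply campaign for each asset that it draws from a
depot. The result is a campaign with balance at least~$1$ at~$D_i$. By induction it
has at most~$(3qz)^i$ steps. So every supply campaign has at most~$\ell=(3qz)^z$
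steps and cost at most~$z\ell$.

\emph{A bounded list of cycles.} The closed walk~$\omega_0$ splits into cycles of
at most~$q$ steps each. The cost, gain, and balances of such a cycle are at most~$qz$
in absolute value, so they form one of at most~$e=(2qz+1)^{z+2}$ vectors. Keep one
cycle for each vector that occurs. Consider the cone of nonnegative multiplicities
for these cycles under which all total balances are nonnegative. By Cramer's rule,
it is generated by integer vectors with entries at most~$(eqz)^e$. The
multiplicities in~$\omega_0$ lie in this cone. Since costs and gains are
nonnegative, some generator has gain~$k_0\ge1$ and cost at most~$k_0m/k$. We view it
as a list of at most~$\gamma=e(eqz)^e$ cycles.

\emph{A balanced tour.} Let~$a=\lceil2\gamma qz^2\ell/\eps\rceil$. For each cycle in
the list, walk from the initial state to the cycle in fewer than~$q$ steps, go
around it~$a$ times, and reset. The walks to the cycles make at most~$\gamma qz$
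draws in total. For each of these draws that comes from a depot, append the steps of
a supply campaign. The resulting tour~$\omega$ has nonnegative balances, gain at
least~$ak_0$, and cost at most
\[
ak_0m/k+\gamma qz\cdot z\ell\le ak_0m/k+\eps a/2 .
\]
It has at most~$\lambda=\gamma q(a+1)+\gamma qz\ell$ steps.

\emph{The campaign.} Start with one supply campaign for each of the at
most~$z\lambda$ assets that~$\omega$ draws from depots. Then perform~$\omega$ exactly
$a'=\lceil2z^2\lambda\ell/\eps\rceil$ times. This is a campaign because~$\omega$ has
nonnegative balances. Its gain~$k'$ is at least~$aa'k_0$. Since~$k_0m/k\ge1$, its
cost is at most
\[
\eps a'/2+a'(ak_0m/k+\eps a/2)\le(1+\eps)aa'k_0m/k\le(1+\eps)k'm/k .
\]
It has at most~$L(z,\eps)=z\lambda\ell+a'\lambda$ steps.
\end{proof}

\paragraph{Back to the Network.}
A campaign that is short compared with~$F(z)$ neither fills a depot nor outlasts a
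long trap.

\begin{lemma}\label{lem:realize}
A campaign with at most~$F(z)/(2z)$ steps, cost~$m'$, and gain~$k'$ can be turned
into a plan for~$m'$ assets with~$k'$ survivors, in time polynomial
in~$|\mathcal I|$ and~$F(z)$.
\end{lemma}
\begin{proof}
First omit every draw whose asset is later discarded. Such an asset fires no trap,
so we obtain a campaign with the same gain and no larger cost. The core is now empty
at every reset. The whole campaign makes at most~$F(z)/2$ deliveries.

We carry out the tours one at a time. Between tours, all traps are active, the core
is empty, and each depot holds as many assets as its balance so far. In particular,
it holds all the assets that the next tour will draw. Before a tour, we perform all
its transfers and arrange the depots as described below. This takes place inside
zones and involves no trap. Then each move takes one round, and each reset is a
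pause until all traps are active. Fewer than~$F(z)$ rounds pass between resets, so
long traps behave as in the finite model. It remains to serve the draws and
deliveries of the moves on time.

In a wide depot, every delivery of the campaign uses a fresh zone. This is possible
because all of its zones have the same neighbors. An asset that a move will draw
walks, before the tour, to a neighbor of the appropriate trap and waits there.

In a deep depot, we can rearrange the assets freely before the tour, because its
zone is connected. For the dock~$W$ of a core vertex~$v$, fix a spanning tree
of~$W\cup\{v\}$ rooted at~$v$. We distribute all assets of the depot among its docks,
giving each dock at least as many as the tour draws from the depot onto the
corresponding vertex. We keep the occupied vertices of~$W$, together with~$v$, a
subtree. To draw, we take a path from an occupied leaf of this subtree to~$v$ and
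advance all dock assets on it simultaneously. To deliver, we take a free vertex
of~$W$ whose parent is in the subtree, and advance all assets on the path from~$v$
to that vertex. Such a vertex exists because the depot never holds more
than~$F(z)/2$ assets. If a move both draws and delivers through the same dock, the
asset on~$v$ just stays. Docks are disjoint, so these operations do not interfere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convoy}]
Apply Lemma~\ref{lem:decomp} with~$F(z)=2zL(z,\eps)$. All constructions are uniform
in~$\eps$, so the order~$z$ is bounded by a computable function of~$\tau$ and~$\eps$.
Enumerate the campaigns with at most~$L(z,\eps)$ steps. If none has positive gain,
then~$\sigma=0$ by Lemma~\ref{lem:short}, and any plan for one asset will do.
Otherwise, choose one with positive gain~$k'$ and cost~$m'$ that minimizes~$m'/k'$.
Applying Lemma~\ref{lem:short} to all plans gives
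$k'\ge\sigma m'/(1+\eps)\ge(1-\eps)\sigma m'$. Lemma~\ref{lem:realize} turns the
campaign into a plan, and $1\le k'\le m'\le zL(z,\eps)$.
\end{proof}

\section{Efficient Algorithms}

Repeating a convoy is near-optimal as soon as the fleet is much larger than the
convoy. Smaller fleets have bounded size and can be handled by exhaustive search,
with some care for large reload times.

\begin{lemma}[$\star$]\label{lem:small}
An optimal plan for~$m$ assets can be computed in
time~$n^{O(m^2)}\cdot|\mathcal I|^{O(1)}$.
\end{lemma}

\begin{theorem}\label{thm:ptas}
There are computable functions~$M'$ and~$f$ and an algorithm that, given any network
with~$\tau$ traps, a number~$m$, and~$\eps$, finds a plan with at
least~$(1-\eps)\OPT(m)$ survivors. It runs in
time~$f(\tau,\eps)\cdot|\mathcal I|^{O(1)}$ if~$m\ge M'(\tau,\eps)$, and in
time~$|\mathcal I|^{f(\tau,\eps)}$ otherwise.
\end{theorem}
\begin{proof}
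Let~$M'=\lceil2M(\tau,\eps/2)/\eps\rceil$. If~$m<M'$, use Lemma~\ref{lem:small}.
Otherwise, take the plan of Theorem~\ref{thm:convoy} for~$\eps/2$, which
uses~$m'\le\eps m/2$ assets, and repeat it~$\lfloor m/m'\rfloor$ times as in
Observation~\ref{obs:repeat}. The number of survivors is at least
\[
(m-m')(1-\eps/2)\sigma\ge(1-\eps)\sigma m\ge(1-\eps)\OPT(m).\qedhere
\]
\end{proof}

Since the guarantee of Theorem~\ref{thm:convoy} is multiplicative, it also has
exact consequences.

\begin{corollary}
If any fleet can bring an asset to~$t$, then~$M(\tau,1/2)$ assets can, and this can
be decided in time~$f(\tau)\cdot|\mathcal I|^{O(1)}$ for a computable~$f$. Moreover,
\RP{} is solvable in polynomial time for all fixed~$\tau$ and~$k$.
\end{corollary}
\begin{proof}
The plan of Theorem~\ref{thm:convoy} for~$\eps=1/2$ has a survivor exactly
if~$\sigma>0$. If~$m\ge kM(\tau,1/2)$, then by Observation~\ref{obs:repeat} we have
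$\OPT(m)\ge k$ exactly if~$\sigma>0$. For smaller~$m$, use Lemma~\ref{lem:small}.
\end{proof}

\section{Limits of Tractability}\label{sec:hard}

We now show that the error in Theorem~\ref{thm:ptas} cannot be avoided.

\begin{theorem}\label{thm:hard}
There is a fixed set~$R$ of traps, with fixed reload times and a fixed graph
$G[R\cup\{s,t\}]$, for which \RP{} is \NP-hard. This holds even if~$m$ is given in
unary and the safe vertices induce a disjoint union of~$26$ paths.
\end{theorem}

Deleting a constant number of vertices from these graphs leaves paths. So the
problem is \NP-hard when the number of traps, the largest reload time, and the
pathwidth are all bounded. For~$\eps<1/m$, a $(1-\eps)$-approximation is exact, so
these instances have no fully polynomial approximation scheme unless
$\textsf{P}=\NP$.

The proof has three parts. We first choose a goal so high that no inactive round of
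any trap may be wasted. Under this condition, a fixed set of traps can run any
fixed finite automaton that moves assets in and out of safe paths. Finally, we give
an automaton that keeps a guessed solution circulating in some of the paths and
reads the input from another.

\paragraph{Perfect Plans.}
A network is \emph{graded} if its edges can be oriented and given positive rational
\emph{scales} as follows. All edges at~$s$ have the same scale~$x_s$, all edges
at~$t$ have scale~$1$, and all edges at any one safe vertex have the same scale. At
each trap~$r$, all incoming edges have the same scale~$x$, and all outgoing edges
have scale~$x\cdot c(r)/(c(r)+1)$. The orientation serves only the analysis and does
not restrict the assets. A plan for~$m\ge1$ assets is \emph{perfect} if it has at
least~$m/x_s$ survivors.

\begin{lemma}\label{lem:perfect}
A plan in a graded network is perfect if and only if every asset survives or is
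eliminated, and every firing has the following form: in each round of its window, an
asset arrives along an incoming edge, and each of these assets except the first
leaves along an outgoing edge in the next round.
\end{lemma}
\begin{proof}
Give each asset the value~$1/x$, where~$x$ is the scale of the last edge that it
traversed, or~$x=x_s$ if it has not moved. Initially the total value is~$m/x_s$, and
every survivor has value~$1$. The value of an asset changes only when it leaves a
trap.

Consider a firing of a trap with reload time~$c$ and incoming scale~$x$. The
eliminated asset has value at least~$1/x$. Each of the~$c$ inactive rounds is
followed by at most one departure, which gains at most~$1/(cx)$. Every departure
from a trap is counted in this way. Hence the final value of the remaining assets is
at most~$m/x_s$. The plan is perfect exactly if all remaining assets are survivors
and all these estimates are tight. Tightness means that every asset on a trap has
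entered it along an incoming edge, and that every inactive round is followed by a
departure along an outgoing edge. No asset then stays on a trap for two rounds, and
the stated form follows.
\end{proof}

A \emph{train} of length~$\ell$ is a group of~$\ell$ assets that pass in consecutive
rounds. In a perfect plan, a trap with reload time~$c$ turns trains of length~$c+1$
into trains of length~$c$. The last asset of a train is not delayed, and any two
trains that leave the same trap are separated by an empty round.

A \emph{reducer} of \emph{weight}~$w$ from scale~$x$ to scale~$x'<x$ is an oriented
path of~$w(x-x')$ traps with reload times~$wx-1,wx-2,\dots,wx'$. This is the
destruction gadget of \citet{KSTX26}. It turns each train of length~$wx$ into one of
length~$wx'$, and it is graded if edges carrying trains of length~$\ell$ get
scale~$\ell/w$. We connect reducers at a common scale, in two ways. In a \emph{fork},
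the last trap of a reducer of weight~$w_1+w_2$ leads to the first traps of two
reducers of weights~$w_1$ and~$w_2$, neither of which divides the other. In a
\emph{join}, the last traps of two reducers of weights~$w_1$ and~$w_2$ lead to the
first trap of a reducer of weight~$w_1+w_2$. In both cases, these last traps have no
other outgoing edges, and these first traps have no other incoming edges.

\begin{lemma}\label{lem:forkjoin}
In a perfect plan, a fork splits each train into exactly one train for each branch,
and a join forms each train from exactly one train of each branch. The two parts may
come in either order.
\end{lemma}
\begin{proof}
Let~$\ell_1$ and~$\ell_2$ be the lengths of the trains on the two branches. At a
fork, the arriving train has empty rounds before and after it. So it is partitioned
into~$i_1$ windows of length~$\ell_1$ and~$i_2$ windows of length~$\ell_2$, with
$i_1\ell_1+i_2\ell_2=\ell_1+\ell_2$. As neither length divides the other,
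$i_1=i_2=1$.

At a join, consider a maximal interval of rounds in which assets arrive. It consists
of whole trains. They alternate between the two branches, because trains from one
trap are never adjacent. The interval also consists of whole windows, so its length
is a multiple of~$\ell_1+\ell_2$. Hence the number of trains is even, and every
window consists of two consecutive trains.
\end{proof}

\paragraph{Running a Program.}
Our safe vertices form disjoint paths, called \emph{lines}. All edges at safe
vertices have scale~$394$, and~$x_s=410$. Let~$P=788$. The \emph{instruction gadget}
has a trunk of~$21$ reducers that leads from~$s$ to~$t$ as follows.

\begin{center}
\begin{tabular}{lccl}
\toprule
& weight & scales & followed by\\\midrule
for $i=9,\dots,1$ & $7+2i$ & $401+i\to400+i$ & a fork to \emph{output}~$i$ (weight $2$)\\
& $7$ & $401\to100$ & a fork to the \emph{control output} (weight $5$)\\
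& $2$ & $100\to12$ & a join with the \emph{control input} (weight $5$)\\
for $i=1,\dots,9$ & $5+2i$ & $13-i\to12-i$ & a join with \emph{input}~$i$ (weight $2$)\\
& $25$ & $3\to1$ & the target $t$\\
\bottomrule
\end{tabular}
\end{center}

Each output and input is one more reducer. An unused output ends at scale~$1$ and
leads to~$t$. An unused input starts at scale~$410$ and is fed by~$s$. A used
output~$i$ ends at scale~$394$ and leads to a prescribed set of vertices of a line. A
used input~$i$ starts at scale~$394$ and is fed by the last vertex of a line. Either
moves~$P$ assets into or out of its line per train. A used control output ends at
scale~$99$, and a used control input starts at scale~$98$.

By Lemma~\ref{lem:forkjoin}, the activity of a gadget in a perfect plan splits into
\emph{executions}, each of which sends one train through every reducer. The
\emph{time} of an execution is the round in which the last asset from its control
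input arrives at the trunk. The traps of a gadget form a tree, and the windows of one
execution at adjacent traps overlap or abut. Hence there is an absolute
constant~$J\ge P$ such that an execution moves assets only within~$J$ rounds of its
time. We set
\[
K=10J\qquad\text{and}\qquad\Lambda=KP .
\]

An \emph{operation} is a \emph{put}, served by an output, or a \emph{take}, served by
an input. Unless stated otherwise, a put leads to the first vertex of its line. Each
operation is declared to be \emph{single} or \emph{bulk}. A \emph{command} is a set
of at most nine puts and at most nine takes. A \emph{program} is a finite automaton
whose transitions are labeled by commands. It has one initial state, with no incoming
transition, and a different final state, with no outgoing transition.

To build a program into a network, subdivide each transition into~$K$ consecutive
arcs, and create one instruction gadget per arc. Single operations are served by the
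first of these gadgets and move~$P$ assets, which we call a \emph{token}. Bulk
operations are served by all~$K$ gadgets and move~$\Lambda$ assets. For each node of
the subdivided automaton, other than the initial and the final state, create a
reducer of weight~$5$ from scale~$99$ to scale~$98$. It is fed by the control outputs
of the arcs that enter the node, and it leads to the control inputs of the arcs that
leave it. The remaining control inputs and outputs are unused. The network is graded.

\begin{lemma}\label{lem:runs}
The executions in a perfect plan split into one or more sequences, called
\emph{runs}. Each run follows a path from the initial to the final state, with~$K$
executions per command. The time increases by at least~$1$ and at most~$P$ from one
execution of a run to the next.
\end{lemma}
\begin{proof}
The trains that enter the reducer of a node are disjoint in time, and each is as long
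as a window of its first trap. So they coincide with these windows. Each train that
leaves the reducer is surrounded by empty rounds and is exactly as long as a window
of a control input. So it enters a single gadget. Thus each used control output
passes its train to exactly one execution, and each used control input receives its
train from exactly one.

Consider an execution with time~$T$ that passes its control train to an execution
with time~$T'$. We follow the last assets of the trains. At the control join, the
incoming control train has length~$60$ and the trunk train has length~$24$. So the
trunk train ends in round~$T+24$ or~$T-60$, depending on their order. It ended~$176$
rounds earlier at the control fork. There, the outgoing control train has
length~$500$ and the trunk train has length~$200$. So the control train ends~$500$
rounds after the trunk train or~$200$ rounds before it. It then passes~$440$ traps.
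Hence
\begin{equation}\label{eq:period}
T'-T\in\{24,-60\}-176+\{500,-200\}+440=\{4,\,88,\,704,\,788\}.
\end{equation}
As times increase, the executions form paths and no cycles. These paths can start
only at the initial state and end only at the final state. There is at least one,
because some asset leaves~$s$.
\end{proof}

Two consequences will be used repeatedly. If a whole command lies between two
executions of a run, then the first finishes moving assets before the second begins,
since~$K>2J$. And a run can never fall behind the pace of one command per~$\Lambda$
rounds.

\paragraph{The Reduction.}
We reduce from \textsc{Balanced Complete Bipartite Subgraph}, which is \NP-complete
\citep[problem GT24]{GJ79}. It asks whether a bipartite graph contains~$K_{h,h}$. We
may assume that the graph has an edge. After adding isolated vertices, its sides
are~$\Z_\nu$ and~$\Z_{\nu+1}$, with~$1\le h<\nu$. Let~$N=\nu(\nu+1)+1$ and~$H=10N$. By
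the Chinese remainder theorem, each pair of vertices from different sides equals
$(y\bmod\nu,\ y\bmod(\nu+1))$ for exactly one~$y\in[N-1]$. We use the following~$26$
lines.

The \emph{lock} has~$P$ vertices, so it holds one token.

There are six \emph{wheels}. Each has a \emph{period}~$d$ and a number~$n_1$, listed
below, and we put~$n_0=d-n_1$. For each bit~$\beta\in\{0,1\}$, the wheel has a
\emph{rail} with~$(d-\frac12)\Lambda$ vertices and a \emph{quota line}
with~$n_\beta P$ vertices.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
wheel & \textsf{End} & \textsf{Row} & \textsf{A} & \textsf{B} & \textsf{X} & \textsf{Y}\\\midrule
$d$ & $NH$ & $H$ & $H-2$ & $H+2$ & $\nu H$ & $(\nu+1)H$\\
$n_1$ & $1$ & $1$ & $1$ & $1$ & $\nu-h$ & $\nu+1-h$\\
\bottomrule
\end{tabular}
\end{center}

The \emph{table} consists of~$2N+1$ consecutive \emph{cells} of~$\Lambda$ vertices
each, numbered from~$1$. For~$y\in[N-1]$, cell~$2y+1$ is \emph{marked} if the pair
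corresponding to~$y$ is an edge. No other cell is marked. The table has four bulk
operations. The put \textsf{left} leads to its first vertex, the put \textsf{right}
to its last vertex, and the put \textsf{probe} to all vertices of all marked cells.
They always use outputs~$7$, $8$, and~$9$, respectively. The take \textsf{drain}
always uses input~$9$. All operations on other lines are single.

The table works as follows. Two streams fill it from both ends at full speed, timed
so that they leave one chosen cell empty. There is no room to squeeze further assets
into a stream that moves at full speed. So a last-moment \textsf{probe} succeeds only
if it has direct access to the chosen cell.

The program accepts the words that consist of the following parts, in this order.
\begin{enumerate}[nosep]
\item A command that puts a token in the lock.
\item \emph{Loading} commands. Each is empty, or puts a token on a rail and a token
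on the corresponding quota line.
\item \emph{Main} commands. Each \emph{shows} one bit on every wheel: it takes a
token from the rail for this bit and puts a token on the same rail. It may also
contain table operations.
\item An empty command.
\item \emph{Unloading} commands. Each is empty, or is a \textsf{drain}, or takes a
token from a rail and a token from the corresponding quota line.
\item A command that takes a token from the lock.
\end{enumerate}
The word must also obey four rules.
\begin{enumerate}[label=(R\arabic*),nosep]
\item The first main command shows~$1$ on \textsf{End}, \textsf{Row}, and \textsf{A}.
The main part ends with the next command that shows~$1$ on \textsf{End}, and this
command shows~$1$ on \textsf{B}.
\item If a main command shows~$1$ on \textsf{A} and~$0$ on \textsf{Row}, then all
later main commands, up to and including the next one that shows~$1$ on \textsf{Row},
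contain \textsf{left}. The same holds for \textsf{B} and \textsf{right}.
\item A main command that shows~$1$ on \textsf{Row} and~$0$ on \textsf{End},
\textsf{X}, and \textsf{Y} contains \textsf{probe}.
\item A \textsf{drain} and a put into the table never occur in the same command or in
adjacent commands.
\end{enumerate}
This is a regular language that does not depend on the input. So the traps, their
reload times, and~$G[R\cup\{s,t\}]$ are fixed. The lines have~$O(\nu^4)$ vertices in
total. The number of assets comes from the next lemma, and the goal is~$k=m/410$.

\begin{lemma}[$\star$]\label{lem:complete}
From~$\nu$ and~$h$, one can compute in time polynomial in~$\nu$ a positive
multiple~$m=O(\nu^4)$ of~$410$ with the following property. If the bipartite graph
contains~$K_{h,h}$, then there is a perfect plan for~$m$ assets in which some asset
moves in every round.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
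By Lemma~\ref{lem:complete}, it remains to extract a~$K_{h,h}$ from a perfect plan.
Among its runs, let~$\rho$ be one whose unlocking execution has the smallest
time~$\theta$. Let~$\theta^*$ be~$J$ plus the time of the last execution of the main
part of~$\rho$.

\begin{claim}\label{clm:alone}
Up to round~$\theta^*$, assets enter and leave lines only through parts~1--3
of~$\rho$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:perfect}, assets enter and leave lines only through executions. No
asset leaves the lock before round~$\theta-J$, and the token of~$\rho$ has filled the
lock before that round. If another run started at a time less than~$\theta-2J$, then
its token would also be in the lock in round~$\theta-J-1$, which is impossible. So
other runs move no asset before round~$\theta-3J$. Due to the empty command after the
main part, $\theta^*\le\theta-K+J<\theta-3J$. For the same reason, parts~5 and~6
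of~$\rho$ act only after round~$\theta^*$.
\end{proof}

Number the main commands of~$\rho$ by~$0,1,2,\dots$

\begin{claim}\label{clm:wheel}
The last main command has number~$NH$. On each wheel, the bits shown are periodic
with period~$d$, and there are exactly~$n_1$ ones per period.
\end{claim}
\begin{proof}
Fix a wheel and a bit~$\beta$. By Claim~\ref{clm:alone}, all tokens loaded on the
quota line are there in round~$\theta^*$. So at most~$n_\beta$ tokens are loaded on
the rail. Let~$g(j)$ be the number of main commands with number at most~$j$ that
show~$\beta$, and let~$T_j$ be the time of the first execution of command~$j$. By
round~$T_j+J$, at least~$Pg(j)$ assets have left the rail. An asset put on it by a
main command with number greater than~$j-d$ enters in
round~$T_j-(d-1)\Lambda-J$ or later. It has to walk the whole rail, so it leaves no
earlier than in round~$T_j+\Lambda/2-J>T_j+J$. Hence $g(j)\le n_\beta+g(j-d)$.

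Thus any at most~$d$ consecutive main commands show at most~$n_1$ ones and at
most~$n_0$ zeros. Any~$d$ consecutive ones therefore show exactly~$n_1$ ones, which
implies periodicity. For \textsf{End}, rule (R1) now shows that the last main command
has number~$NH$.
\end{proof}

\begin{claim}\label{clm:table}
If~$y\in[N-1]$ and main command~$yH$ contains \textsf{probe}, then cell~$2y+1$ is
marked.
\end{claim}
\begin{proof}
Let~$a=2y$ and~$b=2(N-y)$. By Claim~\ref{clm:wheel} and (R1), \textsf{Row} shows~$1$
exactly at the multiples of~$H$. Moreover, \textsf{A} shows~$1$ at $y(H-2)=yH-a$, and
\textsf{B} shows~$1$ at $NH-(N-y)(H+2)=yH-b$. By (R2), the~$a$ commands ending with
command~$yH$ contain \textsf{left}, and the~$b$ commands ending with it contain
\textsf{right}. Together with the \textsf{probe}, these operations put
$(a+b+1)\Lambda=(2N+1)\Lambda$ assets into the table.

Let~$\eta\le\theta^*$ be~$J$ plus the time of the last execution of command~$yH$. By
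Lemma~\ref{lem:runs}, the \textsf{left} assets enter during the last~$a\Lambda+2J$
rounds up to~$\eta$, the \textsf{right} assets during the last~$b\Lambda+2J$, and the
\textsf{probe} assets during the last~$\Lambda+2J$. By (R4) and
Claim~\ref{clm:alone}, none of them has left by round~$\eta$. So they occupy the whole
table in that round.

Suppose that cell~$a+1$ is not marked. Cells~$a$ and~$a+2$ have even numbers, so they
are not marked either. Let~$u$ be the vertex just before these three cells and~$v$ the
vertex just after them. Both exist since~$a,b\ge2$. Each of the~$3\Lambda$ assets that
are in the three cells in round~$\eta$ has visited~$u$ or~$v$. Consider its first such
visit. A \textsf{left} asset makes it at~$u$, at least~$(a-1)\Lambda-1$ rounds after
entering. A \textsf{right} asset makes it at~$v$, at least~$(b-1)\Lambda-1$ rounds
after entering. So all these visits, including those of the \textsf{probe} assets,
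fall into the last~$\Lambda+2J+1$ rounds up to~$\eta$. In this time, two vertices can
host at most $2(\Lambda+2J+1)<3\Lambda$ assets, a contradiction.
\end{proof}

Let~$S$ be the set of those~$i\in\{0,\dots,\nu-1\}$ for which command~$iH$ shows~$0$
on \textsf{X}. Let~$S'$ be the set of those~$i'\in\{0,\dots,\nu\}$ for which
command~$i'H$ shows~$0$ on \textsf{Y}. By Claim~\ref{clm:wheel}, $|S|,|S'|\ge h$.
Take~$(i,i')\in S\times S'$ and the corresponding~$y\in[N-1]$. By periodicity,
command~$yH$ shows~$1$ on \textsf{Row} and~$0$ on \textsf{End}, \textsf{X}, and
\textsf{Y}. By (R3) and Claim~\ref{clm:table}, the pair~$(i,i')$ is an edge. So the
graph contains~$K_{h,h}$.
\end{proof}

\section{Conclusions}

Against a fixed number of traps, a planner whose fleet may pause loses almost nothing
by repeating one maneuver of bounded size, whatever the map and the reload times.
Finding the very best plan is nevertheless \NP-hard for a suitable fixed set of traps.

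Several quantitative questions remain. We do not know the smallest number of traps
that makes the problem hard, or the true growth of the convoy size~$M(\tau,\eps)$. We
also do not know whether \RP{} is fixed-parameter tractable in~$\tau+m$. If it is, then
the faster running time in Theorem~\ref{thm:ptas} extends to all fleets. Finally, the
table is read through traps of unbounded degree, so the exact problem with few traps
is open on graphs of bounded degree.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:docks}]
Define
\[
N_0=2,\qquad z_i=p\,(2+N_i^{N_i}),\qquad N_{i+1}=z_i+pF(z_i),\qquad b(p)=z_p .
\]
Let~$A_i$ be the set of vertices that can be reached from~$\Pi$ by a path with at
most~$N_i$ vertices, all of degree at most~$N_i$. Then~$|A_i|\le pN_i^{N_i}$.
Let~$B_i=V(\Gamma)\setminus A_i$, and let~$\kappa_i$ be the maximum number of
vertex-disjoint paths from~$\Pi$ to~$B_i$, where one-vertex paths are allowed.
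Since~$B_{i+1}\subseteq B_i$, we have $p\ge\kappa_0\ge\kappa_1\ge\dots\ge0$. So
$\kappa_i=\kappa_{i+1}$ for some~$i\le p$. Put~$z=z_i$.

By Menger's theorem, some set~$X$ of~$\kappa_i$ vertices meets all paths from~$\Pi$
to~$B_i$. Let~$Y$ consist of~$X$ and all vertices that can be reached
from~$\Pi\setminus X$ in~$\Gamma-X$. Then~(ii) holds. Also
$Y\setminus X\subseteq A_i$, which gives~(i).

Take~$\kappa_i$ disjoint paths from~$\Pi$ to~$B_{i+1}$. Each contains exactly one
vertex~$x\in X$, and each vertex of~$X$ lies on one of them. The vertices before~$x$
lie in~$Y\setminus X$. Those after~$x$ lie outside~$Y$, since otherwise the end of the
path would lie in~$Y\setminus X\subseteq A_i$. Let~$W_x$ consist of the first~$F(z)$
vertices after~$x$, or of all of them if there are fewer.

If there are fewer, then the path has at most~$z+F(z)\le N_{i+1}$ vertices. It ends
outside~$A_{i+1}$, so it contains a vertex of degree greater
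than~$N_{i+1}=z+pF(z)$. This vertex is not in~$A_i$, so it lies in~$W_x\cup\{x\}$. It
has enough neighbors outside~$Y$ and outside all other sets~$W_{x'}$ to fill~$W_x$ up
to size~$F(z)$. We do this for one deficient set after another, which gives~(iii).
The construction requires at most~$p+2$ maximum-flow computations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
A plan has at most~$m$ firings. Extend it by idle rounds until all windows have ended.
Its \emph{marks} are round~$0$, its last round, and the first and last round of each
window. Let~$B=(n+1)^m+2$. We guess the trap of each firing, the order of the marks
(with ties), and each gap between consecutive marks, where all gaps of at least~$B$
count as one guess. There are~$n^{O(m^2)}$ guesses.

We reject a guess if two windows of one trap intersect. We then look for integer
rounds for the marks that agree with the guessed gaps and give each window its correct
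length. This is a system of difference constraints, so it can be solved in polynomial
time, and we reject the guess if it has no solution.

Strictly between two consecutive marks, no trap fires and the set of inactive traps
does not change. The assets have at most~$(n+1)^m$ placements, and they may stand
still. So one placement can be reached from another within such a stretch, given
unlimited time, if and only if it can be reached in exactly~$(n+1)^m$ steps. Hence all
gaps of at least~$B$ permit the same movements. We shorten them to~$B$ and maximize the
number of survivors by dynamic programming over rounds and placements, requiring that
an asset stands on an active trap exactly at the guessed firings. Finally, we restore
the long gaps by inserting pauses, and return the best plan over all guesses.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let~$S\subseteq\Z_\nu$ and~$S'\subseteq\Z_{\nu+1}$ be the sides of a~$K_{h,h}$. We
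describe a word of the program, then the movement on the traps, and then the movement
on the lines.

\emph{The word.} After locking, we load~$n_\beta$ tokens on each rail and add~$NH$
empty commands. The main commands are numbered~$0,\dots,NH$. The wheels \textsf{End},
\textsf{Row}, and \textsf{A} show~$1$ at the multiples of their periods, and
\textsf{B} shows~$1$ at the numbers congruent to~$NH$ modulo~$H+2$. The wheel
\textsf{X} shows~$1$ at the numbers~$yH$ with~$y\bmod\nu\notin S$, and \textsf{Y} at
those with~$y\bmod(\nu+1)\notin S'$. All other bits are~$0$.

We include the table operations required by (R2) and (R3). So, for~$y\in[N]$,
\textsf{left} occurs in the~$2y$ commands ending with command~$yH$, and \textsf{right}
in the~$2(N-y)$ commands ending with it. A \textsf{probe} occurs in command~$yH$ only
if~$y\in[N-1]$ corresponds to a pair in~$S\times S'$, in which case cell~$2y+1$ is
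marked. For every~$y\in[N-1]$ without a \textsf{probe}, we add \textsf{left} to
command~$yH+1$. For every~$y\in[N-1]$, we add \textsf{drain} to the
commands~$yH+3,\dots,yH+2N+3$. Rule (R4) holds since~$H=10N$. After the main part
come~$NH$ empty commands and~$2N$ \textsf{drain} commands. Then we unload all tokens
and unlock.

\emph{The traps.} We perform a single run. At the control fork, the control train goes
second, and at the control join it goes first. At all other forks and joins, the trunk
goes first. By~\eqref{eq:period}, consecutive executions are exactly~$P$ rounds apart.
Two executions of the same gadget are at least~$\Lambda>2J$ rounds apart, and the
trains in the reducer of a node are shorter than~$P$. So no two windows of one trap
intersect. A used input or output acts for~$P$ consecutive rounds, at an offset from
the time of the execution that depends only on its index. So no bulk operation moves
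two assets in the same round. The windows of each execution cover an interval of
rounds, and control trains link consecutive executions, so some asset moves in every
round.

Suppose that the run has~$E$ executions, and that numbered inputs take from lines~$E'$
times in total. Counting trunks, unused inputs, and the first control input, the run
draws
\[
m=410\,\bigl(25E+2(9E-E')+5\bigr)
\]
assets from~$s$. Both~$E$ and~$E'$ are~$O(NH)=O(\nu^4)$ and do not depend on~$S$
and~$S'$.

\emph{The table.} Each \textsf{left} asset pushes the block of assets at the first
vertex forward by one position, and each \textsf{right} asset does the same at the
other end. The \textsf{probe} assets step onto distinct vertices of cell~$2y+1$. The
two blocks cover cells~$1,\dots,2y$ and~$2y+2,\dots,2N+1$, and the left block also
covers cell~$2y+1$ if there is no \textsf{probe}. So there are no collisions, and the
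table becomes full. By (R4), draining does not overlap with filling. The~$2N+1$
\textsf{drain} commands empty the table, with all assets advancing whenever one
leaves. The~$2N\Lambda$ assets put in for~$y=N$ walk to the far end during the empty
commands and are drained afterwards.

\emph{The other lines.} These act as queues. Suppose that assets have to enter a line
with~$\ell$ vertices in rounds~$e_1<e_2<\cdots$ and to leave it in
rounds~$f_1<f_2<\cdots$, where~$f_i\ge e_i+\ell$ and at most~$\ell$ assets are present
at any time. This is achieved by placing the $i$-th asset, in each round~$j$
with~$e_i\le j<f_i$, on vertex number
\[
\min\bigl\{\,j-e_i+1,\ \ \ell-|\{i'<i: f_{i'}>j\}|\,\bigr\}.
\]
Indeed, this number starts at~$1$, ends at~$\ell$, and grows by~$0$ or~$1$ per round,
and it strictly decreases with~$i$ among the assets present.

Each command puts at most one token on a line and takes at most one from it, and these
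operations are at least~$\Lambda$ rounds apart, up to~$2J$. The bits of a wheel are
periodic, with~$n_\beta$ occurrences of~$\beta$ per period. So, in first-in first-out
order, each token leaves its rail at least~$d$ commands after it was put there. For the
loaded and unloaded tokens, this is ensured by the~$NH\ge d$ empty commands. Each
asset thus stays for at least $d\Lambda-2J\ge(d-\frac12)\Lambda$ rounds. A rail holds
at most $(d+1)P\le(d-\frac12)\Lambda$ assets. The lock and the quota lines are filled
exactly to capacity, and their assets stay for more than~$NH\Lambda$ rounds, which
exceeds their lengths.

All lines are empty at the end, and every firing has the form required by
Lemma~\ref{lem:perfect}. So the plan is perfect.
\end{proof}

\end{document}
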